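# DUALITY OVERLAP AND THE GROWTH OF PRICES IN STATIONARY INFINITE HORIZON LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual of a stationary discounted infinite horizon linear program can have a smaller value than the primal unless the growth of prices is restricted. This paper examines how the dual value depends on the restriction. For any data there is a finite list of sequences $t^k\lambda^t$, with $k$ an integer, such that prices of smaller order than one member of the list do no better than prices of the order of the preceding member. Unrestricted prices do no better than prices of the order of the last member. Growth conditions comparable with the list therefore produce only finitely many dual value functions.

## 0. INTRODUCTION

This paper asks how many different dual problems can be obtained from one infinite horizon linear program by varying the transversality condition. There are three conclusions: (1) as the permitted growth of prices increases along a regular scale, the dual value changes only finitely often; (2) the changes occur at orders $t^k\lambda^t$, where $k$ is an integer and $\lambda$ comes from a finite set that does not depend on the rewards or the initial state; (3) under the assumptions of Grinold [3], the primal and dual values agree until the first such $\lambda$ above the discount factor is reached.

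The model is that of [3]. Let $A$ and $K$ be $m\times n$ matrices and $0<\alpha<1$. A program from the state $s$ satisfies

$$Ax_0=s,\qquad Ax_{t+1}=b+Kx_t,\qquad x_t\ge 0. \tag{1}$$

$V(s)$ is the supremum of $\liminf_T\sum_0^T\alpha^tpx_t$ over these programs. A program is *$\alpha$-convergent* if $\sum\alpha^t|x_t|<\infty$. A *dual solution* is a sequence of price vectors $u=\{u_t\}$ with

$$u_tA-v_t=\alpha^tp+u_{t+1}K,\qquad v_t\ge0. \tag{2}$$

Its *cost*, which is to be minimized, is

$$c(u)=\limsup_{T\to\infty}\Big(u_0s+\sum_1^Tu_tb\Big). \tag{3}$$

Section 5 of [3] considers two extremes. If $u_t=O(\alpha^t)$ is required, then under the assumptions made there the infimum of the cost is $V(s)$. If nothing is required, the infimum may fall below $V(s)$. This is the *duality overlap* of Grinold and Hopkins [4]. Between the extremes lie the conditions $O(\lambda^t)$, $o(\lambda^t)$, $O(t^{1/2}\lambda^t)$, $O(\lambda^t\log t)$, $O(e^{\sqrt t}\lambda^t)$ and many others. One might expect the overlap to increase gradually as they are relaxed.

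Section one defines the orders of growth that matter. Sections two and three show that a nonnegative solution of a linear difference system can be approximated by nonnegative solutions that grow more slowly. Section three contains the principal step: a component that is $o(t^k)$ can be made $O(t^{k-1})$, and one that tends to zero can be made to decay geometrically. Section four applies these results to the dual. Section five locates the range without overlap and gives examples. Four lemmas are proved in the appendix.

Earlier duality theory selects a condition or a sequence space under which the two values agree; see Evers [1], Romeijn, Smith and Bean [7], and Ghate [2]. The closest results on growth concern the termination of linear constraint loops. Karimov, Ouaknine and Worrell [6] show that a loop with an infinite run has an exponential polynomial run, and that a loop with a subexponential run has a polynomial run. Wang and Tan [9] construct exponential polynomial runs by sweeping through intervals on which minors keep their signs. Lemmas 1 and 2 below are versions of their Lemmas 5 and 7, and they also turn principal parts of Laurent series into solutions, as is done in section three.

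In those results the initial state is free, and the new run need not resemble any given run. To compare optimal values one must stay close to a given solution while reducing its growth. This requires control of the complex roots and a way of joining two solutions whose components have different orders of magnitude. Lemma 4 supplies the latter.

The following conventions are used. A sequence is a *limit* of other sequences if there is convergence at each fixed $t$. It *decays geometrically* if it is $O(\gamma^t)$ for some $\gamma<1$. The generating function of $y$ is $Y(z)=\sum y_tz^t$, and $S$ is the shift, $(Sy)_t=y_{t+1}$. The letters $C$ and $c$ denote positive constants that may change from line to line. Equations are numbered by section, and (1:2) means equation (2) of section one.

## 1. ASSUMPTIONS AND DEFINITIONS

No assumption on $A,K,b,p,s$ is made before section five.

A *root* of a polynomial matrix is a complex zero of one of its minors, of any order, that does not vanish identically. Let $\Lambda$ consist of $\alpha$, $1$, and the moduli exceeding $\alpha$ of the roots of the $m\times(n+1)$ matrix $(A-zK,\ b)$. This finite set is the set of *critical rates*. The *gauges* are the sequences

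$$t^k\lambda^t,\qquad \lambda\in\Lambda,\quad k=0,1,\dots,3n+4 .$$

List them as $g_0=\alpha^t,g_1,\dots,g_\ell$, with $g_i=o(g_{i+1})$. Define

$$D_i(s)=\inf\{c(u)\mid u\text{ is a dual solution},\ u=O(g_i)\}.$$

Infinite values are allowed.

The next two sections concern a general system

$$Ey_{t+1}=Fy_t+f_t,\qquad t\ge0, \tag{1}$$

where $E$ and $F$ are real $\mu\times\nu$ matrices and $y_0$ is not prescribed. A *solution* may have either sign unless it is called nonnegative. A *homogeneous solution* solves (1) with $f=0$. Put $P(z)=zE-F$ and $M(z)=E-zF$. Then (1) reads $P(S)y=f$, or

$$M(z)Y(z)=G(z),\qquad G(z)=Ey_0+\sum f_tz^{t+1}. \tag{2}$$

The Smith form is used several times. Any polynomial matrix equals $U\Sigma W$, where $U$ and $W$ are polynomial matrices with polynomial inverses and $\Sigma$ is diagonal. Each nonzero diagonal entry $\sigma_i$ divides a nonzero minor. After the change of unknowns by $W$, each unknown either satisfies a scalar equation with coefficient $\sigma_i$ or does not occur. These unknowns are called *determined* and *free* respectively.

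## 2. GROWTH BETWEEN CRITICAL RATES

This section shows that growth can be reduced across any annulus that contains no root.

**Theorem 1:**

Let $1<\rho\le\infty$. Suppose $P$ has no root in $1<|z|<\rho$ and $f$ is bounded. Let $y$ be a nonnegative solution of (1:1). If $\rho<\infty$, suppose also that $y_t=O(R_0^t)$ for some $R_0<\rho$. Then $y$ is a limit of nonnegative solutions that are $O(t^{3\mu+1})$.

**Proof:**

Take $J$, $\xi(z)$ and $\eta(z)$ from lemma 1, applied to the interval $(1,\rho)$.

*Step 1: components outside $J$.* For $j\notin J$ the polynomial $c_j(z)=z^\mu(\eta P)_j(1/z)$ is positive on $(1/\rho,1)$. Applying $\eta(S)$ to (1:1) gives

$$\sum_{j\notin J}c_j(z)Y_j(z)=\Gamma(z), \tag{1}$$

where $\Gamma$ has bounded coefficients. Let $r$ be the least radius of convergence of these $Y_j$. Then $r>1/\rho$. This is a hypothesis if $\rho<\infty$, and follows from lemma 2 at the origin if $\rho=\infty$.

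Suppose $r<1$. Then $c_j(r)>0$. Differentiating (1) repeatedly shows, by induction and nonnegativity, that every derivative of every $Y_j$ in (1) stays bounded as $z\uparrow r$. Lemma 2 now contradicts the definition of $r$. Thus $r\ge1$. Since $c_j$ has degree at most $\mu$, (1) yields

$$|Y_j(z)|\le Y_j(|z|)=O\big((1-|z|)^{-\mu-1}\big),\qquad j\notin J .$$

*Step 2: truncation.* Move the components outside $J$ to the right side. Write the columns of $P$ in $J$ as $U\Sigma W$ and put $\zeta=W(S)y_J$.

If $\zeta_i$ is determined, its generating function times $z^{\deg\sigma_i}\sigma_i(1/z)$ is analytic in the unit disc and is $O((1-|z|)^{-\mu-1})$. The multiplier has degree at most $\mu$, and it does not vanish at $0$ or in $1/\rho<|z|<1$. If $\rho<\infty$, the generating function already converges beyond $|z|=1/\rho$. In either case it is analytic in the unit disc and is $O((1-|z|)^{-2\mu-1})$. By Cauchy's estimate, the determined $\zeta_i$ and the components outside $J$ are $O(t^{2\mu+1})$.

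Let $d$ be the degree of $W^{-1}$. Replace the free $\zeta_i$ by zero from time $T+d$ on. This gives a solution $y^T$ that agrees with $y$ for $t<T$, and at all times outside $J$. For $t\ge T+d$ it equals a sequence that is $O(t^{2\mu+1})$ and independent of $T$. Hence

$$\beta_T=\sup_{t\ge T}\frac{|y^T_t|}{(1+t-T)^{2\mu+1}}<\infty .$$

If $\rho<\infty$, fix $R$ with $\max(1,R_0)<R<\rho$; then $\beta_T=o(R^T)$. If $\rho=\infty$, write $\xi(z)=\sum\xi_lz^l$ and fix $R>1$ so large that $\sum_{l\ge i}\xi_lR^l\ge0$ for all $i$. This is possible because the nonzero components of $\xi$ have positive leading coefficients.

*Step 3: restoring the signs.* Define $\phi_t$ for all integers $t$ by $\phi_0=1$ and $\phi_{t+1}=r_t\phi_t$. Here $r_t=R$ for $t\le\mu$, after which $r_t$ decreases to a number $1+\varepsilon<R$ and stays there from some time $t_0$ on. Put $\pi=\xi(S)\phi$, so that

$$\pi_t=\phi_t\sum_l\xi_l\,r_t\cdots r_{t+l-1}.$$

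If $r_t$ decreases slowly enough, the sum is uniformly close to $\xi(r_t)$, and $\pi_{tj}>0$ for $j\in J$.

For $t\ge t_0$ now replace $\phi_t$ by

$$\phi_{t_0}\sum_{l=0}^{3\mu+1}\binom{t-t_0}{l}\varepsilon^l .$$

This leaves $\pi_t$ unchanged for $t\le t_0$. For $t\ge t_0$ it gives $0\le(S-1)^{i+1}\phi\le\varepsilon(S-1)^i\phi$ for all $i$. Expand the $j$th component of $\xi$, $j\in J$, in powers of $z-1$. Its lowest term $a(z-1)^i$ has $a>0$ and $i\le\mu$. If $\varepsilon$ was chosen small, then $\pi_{tj}\ge\frac a2((S-1)^i\phi)_t$ for $t\ge t_0$. Consequently

$$c(1+t)^{2\mu+1}\le\pi_{tj}\le C(1+t)^{3\mu+1},\qquad t\ge0,\ j\in J. \tag{2}$$

If $\rho<\infty$, then $\pi_t=R^t\xi(R)$ for $t<0$. If $\rho=\infty$, also set $\phi_t=0$ for $t<0$. Then $\pi$ remains nonnegative, by the choice of $R$, and vanishes for $t<-\mu$. In both cases $P(S)\pi=0$.

With $c$ as in (2), the sequence $y^T_t+(\beta_T/c)\pi_{t-T}$ is a nonnegative solution of order $O(t^{3\mu+1})$. It tends to $y$ as $T\to\infty$. ||

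## 3. GROWTH AT A CRITICAL RATE

Theorem 1 leaves open all orders of growth between $1$ and $t^{3\mu+1}$, and all slow rates of decay. This section shows that only the integer powers matter. No condition is placed on the roots.

**Theorem 2:**

Suppose $f$ decays geometrically. Let $y$ be a nonnegative solution of (1:1) with $y_{tj}=o(t^{k_j})$, where the $k_j\ge0$ are integers. Then $y$ is a limit of nonnegative solutions whose $j$th component is $O(t^{k_j-1})$ if $k_j\ge1$, and decays geometrically if $k_j=0$.

**Proof:**

The plan is to construct a solution $\hat y$ with the desired growth, pass from $y$ to $\hat y$ at a late time, and correct the signs by adding small homogeneous solutions.

Components of $y$ that decay geometrically can be kept unchanged and absorbed in $f$, so assume there are none. The function $G$ in (1:2) is analytic near the closed unit disc. Let $\Omega$ consist of $1$ and the roots of $M$ on the unit circle.

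*Step 1: orders.* For an integer $d$ consider the condition

$$\lim_{r\uparrow1}(1-r)^{d+1}Y_j(r)=0\ \text{ if } d\ge0,\qquad \sum_tt^{-d-1}y_{tj}<\infty\ \text{ if } d<0. \tag{1}$$

It holds for $d=k_j$ and persists when $d$ increases. Let $d_j$ be the least $d$ for which it holds. If it holds for all $d$, call $j$ *flat*.

There is a real polynomial vector $\xi^0$ with $M\xi^0=0$ whose flat components are positive just to the right of $1$. To see this, order the field $\mathbb R(z)$ by the sign just to the right of $1$. Stiemke's theorem, valid over any ordered field, says that a subspace either contains a strictly positive vector or is orthogonal to a nonzero nonnegative vector. Apply it to the projection of $\ker M$ on the flat components.

In the second alternative there is a polynomial row $\eta$ such that $\eta M$ is nonzero, nonnegative in this order, and supported on the flat components. Since $\eta MY=\eta G$ is analytic at $1$, lemma 2 shows that some component decays geometrically. That was excluded, so $\xi^0$ exists.

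Multiply $\xi^0$ by a high power of $z-1$, so that it vanishes at $1$, and to order greater than $-d_j$ in each component that is not flat. For flat $j$, define $-d_j$ to be the order of the zero of $\xi^0_j$ at $1$. Now (1) holds with $d=d_j\le k_j$ for every $j$.

*Step 2: local expansions.* Put $\chi_j(z)=(1-z)^{-d_j}$ if $d_j\ge0$, and $\chi_j(z)=(z-1)^{-d_j}$ if $d_j<0$. Let $|\omega|=1$. If $d_j<0$, then $Y_j$ has $-d_j-1$ continuous derivatives on the closed disc; let $L_{j\omega}$ be its Taylor polynomial of that degree at $\omega$. If $d_j\ge0$, let $L_{j\omega}=0$. Define $Q^\omega$ by

$$Y_j(z)=L_{j\omega}(z)+\chi_j(z/\omega)\,Q_j^\omega(z). \tag{2}$$

By (1), $Q^\omega(r\omega)=o(1/(1-r))$. Substitute (2) in (1:2) and apply lemma 3. It gives an affine space $\mathcal A_\omega$ whose distance from $Q^\omega(r\omega)$ tends to zero. Each $q\in\mathcal A_\omega$ is the value at $\omega$ of an analytic function which, put in place of $Q^\omega$ in (2), gives a meromorphic solution of (1:2) near $\omega$. Call this a *local solution with value $q$*.

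Write $Q=Q^1$ and take $\mathcal A_1$ real. Then $Q(r)\ge0$ for $0<r<1$. Indeed, when $d_j=-a<0$, the coefficient of $y_{tj}$ in $Q_j(r)$ is a divided difference of $z^t$, which is nonnegative and increases to $\binom ta$. If $j$ is not flat, the minimality of $d_j$ shows that

$$Q_j(r)\to\infty\ \text{ if }d_j\le0,\qquad Q_j(r)\not\to0\ \text{ if }d_j\ge1. \tag{3}$$

Let $\mathcal P$ be the set of nonnegative points of $\mathcal A_1$. It is nonempty because finitely generated cones are closed. By Hoffman's theorem [5], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So the distance from $Q(r)$ to $\mathcal P$ tends to zero.

Let $B$ be the set of coordinates that are bounded on $\mathcal P$. For $j\in B$, $Q_j(r)$ is bounded as $r\uparrow1$. The value of $(\xi_j^0/\chi_j)_j$ at $1$ is a recession direction of $\mathcal P$, so $B$ contains no flat index. It follows from (3) that $d_j\ge1$ for $j\in B$, and that $\mathcal P$ contains a strictly positive point.

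*Step 3: two nonnegative homogeneous solutions.* Take a real local solution at $1$ with strictly positive value. Its principal part, multiplied by $M$, has no poles and is bounded at infinity, so it is constant. The coefficients of the principal part therefore form a homogeneous solution. Component $j$ is zero if $d_j\le0$. Otherwise it is a polynomial in $t$ of degree $d_j-1$ with positive leading coefficient. After shifting and scaling, this gives a homogeneous solution $\pi\ge0$ with

$$\pi_{tj}\ge(1+t)^{d_j-1}\qquad(t\ge0,\ d_j\ge1).$$

Next take a recession direction of $\mathcal P$ that is positive outside $B$; it vanishes on $B$. By lemma 3 it equals $\xi(1)$ for a real polynomial vector $\xi$ such that $M$ annihilates $(\chi_j\xi_j)_j$. For a large integer $T$ put $R=1+1/T$. As above, the sum of the principal parts at $1$ and $R$ of

$$\big(\chi_j(z)\xi_j(z)/(R-z)\big)_j$$

generates a homogeneous solution.

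If $d_j\le0$, its $j$th component is $T^{d_j}\xi_j(R)R^{-t-1}$. If $d_j\ge1$, expansion of $\xi_j$ in powers of $1-z$ shows that the component is

$$\xi_j(1)\sum_{i=0}^tR^{-i-1}\binom{t-i+d_j-1}{d_j-1}+O\big((1+t)^{d_j-1}\big),$$

uniformly in $T$. Adding a fixed multiple of $\pi$ gives a homogeneous solution $\pi^T\ge0$ such that, for $j\notin B$ and $t\ge T$,

$$\pi^T_{tj}\ge cT^{d_j}R^{-t}\ \text{ if }d_j\le0,\qquad \pi^T_{tj}\ge cTt^{d_j-1}\ \text{ if }d_j\ge1. \tag{4}$$

For fixed $t$, $\pi^T_t$ is bounded as $T\to\infty$.

Call a sequence *slow* if its $j$th component is $O(t^{d_j-1})$ when $d_j\ge1$ and decays geometrically when $d_j\le0$. Both $\pi$ and $\pi^T$ are slow. It suffices to approximate $y$ by slow nonnegative solutions.

*Step 4: the target.* Fix $\varepsilon>0$. This step constructs a slow solution $\hat y$ such that

(a) $M\hat Y=G$;

(b) if $d_j<0$ and $\omega\in\Omega$, the Taylor polynomial of $\hat Y_j$ of degree $-d_j-1$ at $\omega$ is $L_{j\omega}$;

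(c) $\hat y_{tj}\ge-\varepsilon t^{d_j-1}$ for $j\in B$ and all large $t$.

Let $\mathcal G$ be the multiplicative group generated by $\Omega$. For $j\in B$ one has $|Q_j^\omega(r\omega)|\le Q_j(r)$. Hence, along one sequence $r\uparrow1$, the limits

$$q_j(\omega)=\lim(1-r)^{d_j}\sum_ty_{tj}r^t\omega^t$$

exist for all $j\in B$ and $\omega\in\mathcal G$. The projection of $\mathcal A_\omega$ on the coordinates in $B$ is closed. So there is a local solution $Y^\omega$ whose value has these coordinates.

The positivity in (c) comes from a Bochner–Fejér kernel. For a finite set $\mathcal F\subset\mathcal G$ write

$$|\mathcal F|^{-1}\Big|\sum_{\omega\in\mathcal F}\omega^t\Big|^2=\sum_\omega\theta_\omega\omega^t,\qquad \theta_\omega=|\mathcal F\cap\omega\mathcal F|/|\mathcal F| .$$

Since $\mathcal G$ is finitely generated and abelian, a large box $\mathcal F$ makes $\theta_\omega$ as near $1$ as desired for all $\omega\in\Omega$. Since the kernel and $y$ are nonnegative,

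$$\sum_\omega\theta_\omega q_j(\omega)\omega^{-t}\ge0\qquad\text{for all }t\text{ and }j\in B. \tag{5}$$

At each $\omega\in\Omega$ prescribe the local solution $Y^\omega$. At a point $\omega\notin\Omega$ of the circle, the Smith form shows that (1:2) has a solution $Y^*$ analytic near $\omega$. If $\theta_\omega\ne0$, prescribe $\theta_\omega Y^\omega+(1-\theta_\omega)Y^*$ there.

These finitely many prescriptions can be matched to any order by one solution $\hat Y$. In Smith coordinates, all solutions share the same determined components. These are meromorphic near the closed disc. They are analytic inside it because $Y$ is, and analytic on the circle outside $\Omega$. For the free components choose rational functions with the required initial Laurent coefficients and no other finite poles.

On the closed disc, $\hat Y_j$ then has poles only at the prescribed points. They have order at most $d_j$, and there are none if $d_j\le0$. So $\hat y$ is slow and satisfies (a) and (b). For $j\in B$,

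$$\hat y_{tj}=\frac{t^{d_j-1}}{(d_j-1)!}\Big[\sum_\omega\theta_\omega q_j(\omega)\omega^{-t}+\sum_{\omega\in\Omega}(1-\theta_\omega)q_j(\omega)\omega^{-t}+o(1)\Big].$$

Replace $\hat y$ by its real part. This preserves (a) and (b), because $\Omega$ is closed under conjugation. By (5), (c) holds when $\mathcal F$ is large enough.

*Step 5: joining $y$ to the target.* Put $h=y-\hat y$, so that $MH=0$. Fix an integer $N\ge0$ with $N\ge-d_j$ for all $j$. The hypotheses of lemma 4 hold for large $T$ with

$$w_j=CT^{d_j-1}\ \ (j\in B),\qquad w_j=\varepsilon_TT^{d_j}\ \ (j\notin B),$$

for a suitable sequence $\varepsilon_T\to0$ with $\varepsilon_T\ge1/T$. To check this, let $|z|=1-1/T$ and let $\delta$ be the distance from $z$ to $\Omega$. Note that $T\delta\ge1$.

If $d_j\ge0$, the sum $\sum_t|h_{tj}|(1-\frac1{2T})^t$ is $O(T^{d_j})$ for $j\in B$ and $o(T^{d_j+1})$ otherwise. This gives hypothesis (i), and Cauchy's estimate gives (ii).

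If $d_j=-a<0$, then $\sum t^{a-1}|h_{tj}|<\infty$, which gives (i). For $l\ge a$, dominated convergence gives $H_j^{(l)}(z)=o(T^{l+1-a})$ uniformly in $z$. For $l<a$, let $\varpi$ be the modulus of continuity of $H_j^{(a-1)}$ on the closed disc. By (b),

$$|H_j^{(l)}(z)|\le\delta^{a-1-l}\varpi(\delta)\le2\varpi(1/T)\,T\delta^{a-l}.$$

Both estimates imply (ii), since $T\delta\ge1$ and $N\ge\max(a,l)$.

Let $h'$ and $\tau\in[T,2T]$ be given by lemma 4. Then $y^T=\hat y+h'$ is a slow solution that equals $y$ up to time $\tau$. After that time,

$$y^T_{tj}\ge\hat y_{tj}-Cw_jR^{-t}.$$

For $j\notin B$, $t\ge T$ and $T$ large, (4) shows that $|\hat y_{tj}|$ and $w_jR^{-t}$ are both at most $C\varepsilon_T\pi^T_{tj}$. Thus, for a suitable $C$, the slow solution $\tilde y^T=y^T+C\varepsilon_T\pi^T$ is nonnegative outside $B$. It is nonnegative in all components for $t<T$, and it tends to $y$ as $T\to\infty$. By (c) and $R^T\ge2$,

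$$\tilde y^T_{tj}\ge-(\varepsilon+C\,2^{-t/T})\pi_{tj},\qquad j\in B,\ t\ge T. \tag{6}$$

The constants depend on $\varepsilon$ but not on $T$.

*Step 6: averaging.* The error in (6) is not small, but it is concentrated near $t=T$. Average $\tilde y^T$ over the $k$ values $T=T_1,2T_1,\dots,2^{k-1}T_1$. For every $t$, the sum of $2^{-t/T}$ over those values with $T\le t$ is at most $\sum_{i\ge0}2^{-2^i}<1$. The average plus $(\varepsilon+C/k)\pi$ is therefore a slow nonnegative solution. Let $T_1\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. ||

## 4. THE VALUE OF THE DUAL

This section shows that nothing is gained by prices that grow between consecutive gauges.

**Theorem 3:**

For all $p$ and $s$:

(i) For $i<\ell$, the infimum of the cost over dual solutions with $u=o(g_{i+1})$ is $D_i(s)$.

(ii) The infimum of the cost over all dual solutions is $D_\ell(s)$.

**Proof:**

Let $u$ be a dual solution in the larger class, and let $c(u)<\beta<\infty$. A dual solution in the smaller class with cost below $\beta$ must be found.

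Split $u$ into its positive and negative parts. Adjoin to (0:2) the equation

$$r_{t+1}=r_t-u_{t+1}b+\iota_{t+1}-\iota_t, \tag{1}$$

where $\iota$ is a fixed sequence with finitely many nonzero terms. It is used in one of two ways.

(A) If $u$ decays geometrically, take $\iota=0$ and $r_t=\sum_{\tau>t}u_\tau b$, split into positive and negative parts. Any solution $(u',r')$ with $r'_t\to0$ has cost $u_0's+r_0'$.

(B) In general, choose $c(u)<\beta'<\beta$ and take $r_t=\beta'-u_0s-\sum_1^tu_\tau b+\iota_t$, with $\iota$ chosen so that $r\ge0$. Any solution with $r'\ge0$ has cost at most $u_0's+r_0'-\iota_0$.

Both expressions involve time zero only. They remain below $\beta$ for solutions close enough to $(u,r)$.

Equations (0:2) and (1) form a system (1:1) in nonnegative unknowns, with $\mu=n+1$ and $f_t=O(\alpha^t)$. Apart from columns repeated with the opposite sign, its matrix $P$ is

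$$\begin{bmatrix}(A-zK)^{\mathsf T}&-I&0\\ zb^{\mathsf T}&0&z-1\end{bmatrix}.$$

Each root is $0$, $1$, or a root of $(A-zK,\ b)$. Dividing the unknowns by $\lambda^t$ replaces $P(z)$ by $P(\lambda z)$ and $f_t$ by $\lambda^{-t}f_t$.

Suppose $u=o(g_{i+1})$, with $g_{i+1}=t^k\lambda^t$. Use (A) if $\lambda<1$ and (B) if $\lambda\ge1$. After division by $\lambda^t$ all unknowns are polynomially bounded, and the prices are $o(t^k)$. If $\lambda>\alpha$, theorem 2 applies directly. If $\lambda=\alpha$, then $k\ge1$ and the right side is constant. In that case multiply the right side by a new unknown, equal to $1$ and constrained to be constant in time. Apply theorem 2 to this homogeneous system, and divide each approximation by its value of the new unknown.

If $k\ge1$, the result is a dual solution that is $O(g_i)$ and has cost below $\beta$.

If $k=0$, the result is a dual solution that is $O(\gamma^t)$ for some $\gamma<\lambda$ and has cost below $\beta$. Let $\lambda'$ precede $\lambda$ in $\Lambda$, and take $\gamma>\lambda'$. Form (1) for the new solution, using (A) if $\lambda\le1$ and (B) otherwise. In the latter case $\lambda'\ge1$. In both cases all unknowns are $O(\gamma^t)$. Divide by $\lambda'^{\,t}$ and apply theorem 1 with $\rho=\lambda/\lambda'$. The approximations are $O(t^{3n+4}\lambda'^{\,t})=O(g_i)$. Whenever (A) was used, the approximating $r'$ tends to zero, as required. This proves (i).

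For (ii), use (B), divide by $(\max\Lambda)^t$, and apply theorem 1 with $\rho=\infty$. ||

**Corollary:**

Let $w$ be a positive sequence such that $\alpha^t=O(w_t)$ and $w/g_i$ has a limit in $[0,\infty]$ for each $i$. The dual value under the condition $u=O(w)$ is $D_i(s)$, where $g_i$ is the last gauge that is $O(w)$. If $\alpha^t=o(w_t)$, the value under $u=o(w)$ is $D_i(s)$, where $g_i$ is the last gauge that is $o(w)$.

**Proof:**

In each case the class contains $O(g_i)$ and, unless $i=\ell$, is contained in $o(g_{i+1})$. ||

The hypothesis on limits holds for all the weights mentioned in the introduction. No claim is made for weights that oscillate across a gauge, or that every gauge produces a change in value.

## 5. THE RANGE WITHOUT OVERLAP

Let $\lambda_1$ be the least critical rate above $\alpha$.

Assumptions I–III of [3] require an $\alpha$-convergent program from $s$, a solution of $u(A-\lambda K)>p$ for each $0<\lambda\le\alpha$, and a supplementary condition, which holds for example if $uA>p$ has a solution. Under these assumptions, sections 4 and 5 of [3] show that an $\alpha$-convergent program attains $V(s)$ and that $D_0(s)=V(s)$.

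**Theorem 4:**

If $u$ is a dual solution with $u_t=o(\lambda_1^t)$ and $x$ is an $\alpha$-convergent program from $s$, then $c(u)\ge\sum\alpha^tpx_t$. Under assumptions I–III of [3], the dual value subject to $u_t=o(\lambda_1^t)$ is $V(s)$.

**Proof:**

By theorem 3 it suffices to treat $u_t=O(t^{3n+4}\alpha^t)$. Put $r_t=\sum_{\tau\ge t}\alpha^\tau px_\tau$. The sequence $(\alpha^tx_t,r_t^+,r_t^-)$ tends to zero. By (0:1) and $r_{t+1}=r_t-p(\alpha^tx_t)$, it solves a system (1:1) whose right side decays geometrically.

Theorem 2 gives programs $x'$, from states $Ax_0'\to s$, for which $\alpha^tx_t'$ and $r_t'$ decay geometrically. Their rewards are $r_0'\to r_0$. From (0:1) and (0:2),

$$\sum_0^T\alpha^tpx_t'\le u_0Ax_0'+\sum_1^Tu_tb-u_{T+1}Kx_T' .$$

The last term tends to zero. Let $T\to\infty$ and then $x'\to x$. The second assertion follows from the two results quoted above. ||

The first example shows that a finite overlap can first appear at any integer power of $t$.

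**Example 1:**

Let $\alpha=\frac14$, $b=0$ and $k\ge0$. Define $Z$ on $\mathbb R^{k+1}$ by $Ze_1=2e_1$ and $Ze_{i+1}=2(e_{i+1}+e_i)$, where the $e_i$ are the unit vectors. The state consists of a raw material and a stock in $\mathbb R^{k+1}$, with $s=(1,0)$. With $\mathbf 1$ a row of ones, put

$$A=\begin{bmatrix}1&1&0&0\\0&0&I&-I\end{bmatrix},\quad K=\begin{bmatrix}0&0&0&0\\0&e_1&Z&-Z\end{bmatrix},\quad p=(0,1,-\mathbf 1,-\mathbf 1).$$

Discarding the raw material verifies I, and $u=(2,0)$ verifies II and III. Converting it into stock is optimal, so $V(s)=1-\sum_1^\infty4^{-t}2^{t-1}=\frac12$.

Write $u_t=(a_t,w_t)$. The dual minimizes $a_0$ subject to

$$a_t\ge0,\qquad a_t\ge4^{-t}+w_{t+1}e_1,\qquad \|w_t-w_{t+1}Z\|_\infty\le4^{-t}.$$

The last constraint makes $w_tZ^t$ converge geometrically to some $\bar w$, so $w_t=\bar wZ^{-t}+o(2^{-t})$. If $w_t=o(t^k2^{-t})$, the last component forces $\bar we_1=0$. Then $w_1e_1\ge-\frac12$ and $a_0\ge\frac12$. On the other hand, $a_t=0$, $w_t=-2e_1^{\mathsf T}Z^{-t}$ is feasible.

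The dual value is thus $\frac12$ under $o(t^k2^{-t})$ and $0$ under $O(t^k2^{-t})$. For $k=0$ one has $\lambda_1=\frac12$, so $o$ cannot be replaced by $O$ in theorem 4.

The second example shows that convexity and stationarity alone do not suffice.

**Example 2:**

Consider positive sequences with the convex constraint $y_ty_{t+2}\ge y_{t+1}^2$. The ratios $y_{t+1}/y_t$ are nondecreasing. The minimum of $-y_1$ subject to $y_0=1$ and $y_t=O(\lambda^t)$ is therefore $-\lambda$, and every rate gives a different value.

## 6. APPENDIX

This appendix proves the four lemmas used in theorems 1 and 2.

**Lemma 1:**

Suppose $P$ has no root in an open real interval $I$. There are a set $J$, a polynomial column $\xi$ and a polynomial row $\eta$ such that

(i) $P\xi=0$, and the components of $\xi$ are positive on $I$ for $j\in J$ and identically zero otherwise;

(ii) the components of $\eta P$ are positive on $I$ for $j\notin J$ and identically zero otherwise;

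(iii) $\xi$ and $\eta P$ have degree at most $\mu$.

**Proof:**

Fix $z_0\in I$. Tucker's theorem [8] gives a nonnegative vector in the kernel of $P(z_0)$ and a nonnegative vector in its row space, with complementary supports. Let $J$ be the support of the first.

That vector is a sum of nonnegative kernel vectors of minimal support. By Cramer's rule, each is a positive multiple of the value at $z_0$ of a polynomial vector whose entries are zero or signed minors of $P$, the empty minor being $1$. The entries of $P$ times this vector are also zero or signed minors. A minor that vanishes at $z_0$ vanishes identically, and the others keep their signs on $I$. The sum of these polynomial vectors is $\xi$.

For $\eta$, apply the same argument to the kernel of the matrix formed by $P^{\mathsf T}$, $-P^{\mathsf T}$ and the negative identity. Its minors are zero or signed minors of $P$. ||

**Lemma 2:**

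Let $r\ge0$. Let finitely many real polynomials $c_j$ be positive just to the right of $r$. Let $Y_j$ be power series with nonnegative coefficients whose termwise derivatives of all orders are finite at $r$. If the formal Taylor series of $\sum c_jY_j$ at $r$ has positive radius of convergence, then each $Y_j$ converges at some point beyond $r$.

**Proof:**

Write $c_j(r+\delta)=\delta^{k_j}\sum_lc_{jl}\delta^l$ with $c_{j0}>0$. Let $\sum_l a_{jl}\delta^l$ be $\delta^{k_j}$ times the Taylor series of $Y_j$ at $r$, so that $a_{jl}\ge0$. Let $\sum\gamma_l\delta^l$ be the Taylor series of $\sum c_jY_j$.

Fix $\delta>0$ so small that $\sum|\gamma_l|\delta^l<\infty$ and $\sum_{l\ge1}|c_{jl}|\delta^l\le c_{j0}/2$ for all $j$. Summing the coefficient identities through order $N$ gives

$$\tfrac12\sum_jc_{j0}\sum_{l\le N}a_{jl}\delta^l\le\sum_l|\gamma_l|\delta^l .$$

Thus each Taylor series converges at $\delta$. By nonnegativity its sum is $Y_j(r+\delta)$. ||

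**Lemma 3:**

Let $|\omega|=1$, let $\Phi$ be a rational matrix, and let $g$ be analytic at $\omega$. Suppose $\Phi Q=g$ at $z=r\omega$ for $r<1$ near $1$, and $Q(r\omega)=o(1/(1-r))$. Then the values at $\omega$ of the solutions of $\Phi\hat Q=g$ that are analytic at $\omega$ form a nonempty affine space $\mathcal A$. The distance from $Q(r\omega)$ to $\mathcal A$ tends to zero. Every direction in $\mathcal A$ is the value at $\omega$ of a polynomial solution of $\Phi\xi=0$. For real data and $\omega=1$, the same holds over the reals.

**Proof:**

Clear denominators and use the Smith form. The system becomes $W_1Q=\tilde g$, where $W_1$ consists of the determined rows of $W$ and $\tilde g$ is meromorphic. The remaining equations do not involve $Q$, and they hold identically because they hold on the radius.

Since $\tilde g(r\omega)=o(1/(1-r))$, the function $\tilde g$ is analytic at $\omega$. Since $W_1(r\omega)-W_1(\omega)=O(1-r)$, it follows that $W_1(\omega)Q(r\omega)\to\tilde g(\omega)$. The matrix $W_1(\omega)$ has full row rank. Assigning constant values to the free unknowns shows that $\mathcal A=\{q\mid W_1(\omega)q=\tilde g(\omega)\}$, and also gives the polynomial solutions. ||

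**Lemma 4:**

Let $\Omega$ consist of $1$ and the roots of $M$ on the unit circle, and let $\delta(z)$ be the distance from $z$ to $\Omega$. For each integer $N\ge0$ there are $C$ and $T_0$, depending only on $N,\mu,\nu$ and the set of roots of $M$, with the following property.

Let $T\ge T_0$ be an integer, $R=1+1/T$, and $w_j>0$. Let $h$ be a real sequence whose generating function converges in the open unit disc and satisfies $MH=0$. Suppose that for every $j$

(i) $\sum_{t=T}^{3T}|h_{tj}|\le Tw_j$;

(ii) $|H_j^{(l)}(z)|\le w_jT^{N+1}\delta(z)^{N-l}$ for $|z|=1-1/T$ and $0\le l\le N$.

Then there are $\tau\in[T,2T]$ and a homogeneous solution $h'$ with $h_t'=h_t$ for $t\le\tau$ and $|h'_{tj}|\le Cw_jR^{-t}$ for $t\ge\tau$.

**Proof:**

Rescaling the columns of $M$ does not change its roots, so assume $w_j=1$. Norms are Euclidean. If $M$ has full column rank over $\mathbb C(z)$, then $h=0$ and there is nothing to prove. For large $T$ the circles $|z|=1\pm1/T$ contain no root. Let $\Pi(\theta)$ be the orthogonal projection on $\ker M(Re^{i\theta})$, and put

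$$\Gamma=\frac1{2\pi}\int_0^{2\pi}\Pi(\theta)\,d\theta .$$

*Step 1: comparison of the two circles.* The first claim is that, for every complex row $\phi$,

$$\sum_{2T<t\le3T}|\phi h_t|^2\le CT^2\,\phi\Gamma\phi^*. \tag{1}$$

Fix $z_0=(1-1/T)e^{i\theta_0}$ and $\delta=\delta(z_0)\ge1/T$. Consider the disc $|z-z_0|\le\kappa\delta$ and the arc $\{Re^{i\theta}:|\theta-\theta_0|\le\kappa\delta\}$, where $\kappa\le\frac14$ is a small constant. On both sets, the distance to each root is within a constant factor of the distance from $z_0$ to that root. For a root $\omega$ on the unit circle this follows from

$$\delta\le|z_0-\omega|\le|Re^{i\theta_0}-\omega|\le3|z_0-\omega|.$$

For the other roots it holds when $\kappa$ and $1/T$ are small. So on both sets the modulus of each nonzero minor is within a constant factor of its modulus at $z_0$.

Fix a maximal set of rows of $M$ independent over $\mathbb C(z)$. Among their maximal minors choose one, $\Delta$, of largest modulus at $z_0$. For each column $j$ not used in $\Delta$, let $\xi^j(z)$ be the kernel vector with entry $1$ at $j$ and $0$ at the other unused columns. Its remaining entries are signed minors divided by $\Delta$, so $|\xi^j|\le C$ on the arc. Hence $\phi_j=\phi\xi^j$ satisfies $|\phi_j|^2\le C\phi\Pi(\theta)\phi^*$ there.

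The function $\Delta\phi_j$ is a polynomial of degree at most $\mu$. Divide the arc into $2\mu+1$ equal parts. In alternate parts choose $\mu+1$ points where the squared modulus of this polynomial is at most its mean on that part. The points are at least $c\delta$ apart and within $3\delta$ of $z_0$. Lagrange interpolation gives, on the disc,

$$|\phi_j|^2\le C\,a(\theta_0),\qquad a(\theta_0)=\frac1\delta\int_{|\theta-\theta_0|\le\kappa\delta}\phi\Pi(\theta)\phi^*\,d\theta .$$

Near $z_0$ one has $\phi H=\sum_j\phi_jH_j$. The Leibniz rule, Cauchy's estimate for $\phi_j$, and (ii) give

$$|\phi H^{(N)}(z_0)|^2\le CT^{2N+2}a(\theta_0).$$

Since $\delta$ is Lipschitz in $\theta_0$ with constant $1$, Fubini's theorem gives $\int a(\theta_0)\,d\theta_0\le C\phi\Gamma\phi^*$. Integrate over $\theta_0$. By Parseval's identity the left side is at least $cT^{2N}\sum_{2T<t\le3T}|\phi h_t|^2$. This proves (1).

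*Step 2: a continuation that is small on average.* By (1), these $h_t$ lie in the range of $\Gamma$, and $\sum h_t^*\Gamma^+h_t\le\nu CT^2$, where $\Gamma^+$ is the pseudoinverse. Choose $t_1\in(2T,3T]$ with $h_{t_1}^*\Gamma^+h_{t_1}\le CT$. Put $\psi=\Gamma^+h_{t_1}$ and

$$\zeta_t=\frac{R^{-t}}{2\pi}\int_0^{2\pi}\Pi(\theta)\psi\,e^{-it\theta}\,d\theta .$$

This is a complex homogeneous solution with $\zeta_0=h_{t_1}$ and $\sum R^{2t}|\zeta_t|^2\le\psi^*\Gamma\psi\le CT$.

Let $\bar h_t=h_t$ for $t\le t_1$ and $\bar h_t=\operatorname{Re}\zeta_{t-t_1}$ for $t\ge t_1$. Then $\bar h$ is a homogeneous solution. By (i), the Cauchy–Schwarz inequality and $R^{3T}\le e^3$,

$$\sum_{i=t}^{t+T}|\bar h_i|\le CTR^{-t},\qquad t\ge T. \tag{2}$$

*Step 3: a bound at every time.* The set $\{\sum_{i=T}^{2T}\gamma_ih_i:|\gamma_i|\le1\}$ is the unit ball of a norm $\|\cdot\|$ on the real span of $h_T,\dots,h_{2T}$. The dual norm of $\phi$ is $\sum_i|\phi h_i|$. By Auerbach's lemma there is a basis of vectors of norm one whose coordinate functionals $\phi^k$ also have norm one. Therefore

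$$\sum_{i=T}^{2T}\|h_i\|\le\sum_k\sum_i|\phi^kh_i|\le\nu .$$

So some $\tau\in[T,2T]$ has $h_\tau=\sum_i\gamma_ih_i$ with $|\gamma_i|\le\nu/T$. Define $h'_t=h_t$ for $t\le\tau$, and

$$h'_{\tau+t}=\sum_{i=T}^{2T}\gamma_i\bar h_{i+t},\qquad t\ge0 .$$

The two definitions agree at $\tau$, so $h'$ is a homogeneous solution. By (2), $|h'_{\tau+t}|\le CR^{-\tau-t}$. ||
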